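# When Gaussian Mixtures Cannot Be Untangled: A Sharp Threshold for Unequal Variances in the Fully Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluck, Kiefer and Standke proposed the existence of incomparable tangles in a similarity graph as a criterion for the separability of a Gaussian mixture. They gave sufficient conditions and asked about higher dimensions and unequal standard deviations. We determine how far such conditions can be improved for the fully connected graph with Gaussian weights, when the number of data points tends to infinity with all other parameters fixed.

For two spherical Gaussians in $\mathbb R^d$ with standard deviations $1$ and $\alpha>1$, we give an explicit number $\tau$ that depends only on $\alpha$ and the bandwidth. If $\tau>0$, the threshold for the distance of the means is $\sqrt{\tau d}$, up to an additive constant independent of $d$. Below it, asymptotically almost surely no two tangles of any order are incomparable. If $\tau<0$ and $d$ is large, incomparable tangles exist even when the means coincide. Both statements follow from a criterion for any number of spherical Gaussians whose parameters keep a margin from the threshold.

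## 1 Introduction

Clusters in real data rarely have sharp boundaries. Tangles describe a cluster without drawing one: a tangle chooses a side of every small cut of a graph, and it does so consistently. Two tangles are *incomparable* if they choose different sides of some cut, and they then represent different clusters.

Tangles go back to Robertson and Seymour [13]; see [9] for a survey. They have been applied to images [5], related to hierarchical clustering [6], and used in clustering algorithms that orient a prescribed family of cuts [10].

The work closest to ours is that of Fluck, Kiefer and Standke [7]. They sample points from a mixture of spherical Gaussians, the *marginals*, and consider all cuts of the $\delta$-neighborhood graph or of the fully connected graph with Gaussian weights. Their tangles come from cliques around the means, and they give sufficient conditions for these to be incomparable. Their results for the fully connected graph assume a common standard deviation, and they evaluate unequal standard deviations only in dimension one. They leave open the improvement of their conditions in higher dimensions, the analysis of arbitrary means and differing standard deviations, and upper bounds on the probability that tangles exist.

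From a statistical point of view, unequal variances make high-dimensional mixtures easier to separate. Kernel spectral methods can exploit differences between covariances [3, 4]. We show that for tangles, a moderate difference is an obstruction.

**Our contribution.** Throughout, the mixture is fixed and the number $n$ of points tends to infinity. Take two marginals in $\mathbb R^d$ with standard deviations $1$ and $\alpha>1$ and means at distance $\lambda$. For the fully connected graph of bandwidth $c$, put
$$\tau=(c^2+1)\ln\frac{c^2+\alpha^2}{c^2+1}-\frac{\alpha^2(\alpha^2-1)}{c^2+2\alpha^2}.$$
There is a constant $K'$, depending only on $\alpha$, $c$ and the mixing ratios, such that the following hold asymptotically almost surely (Corollary 12).

- If $\tau>0$ and $\lambda\le\sqrt{\tau d}-K'$, no two tangles are incomparable.
- If $\tau>0$ and $\lambda\ge\sqrt{\tau d}+K'$, there are incomparable tangles.
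- If $\tau<0$ and $d\ge K'$, there are incomparable tangles for every $\lambda\ge0$.

The lower bound covers all tangles of all orders, so no better choice of cliques or cuts can overcome it. It applies even to mixtures in which a hyperplane classifies all but an $e^{-\Omega(d)}$ fraction of the points correctly. In the other direction, the case $\lambda=0$ gives incomparable tangles for a density with a single mode. For $c=1$, the ratio $\alpha=2$ requires $\lambda\approx0.71\sqrt d$, whereas $\alpha=3$ requires no separation in high dimensions.

The infimum of $\tau$ over all bandwidths is $2\ln\alpha-(\alpha^2-1)/2$. It is positive exactly for $1<\alpha<\alpha^*\approx1.874$. In this range, a separation of order $\sqrt d$ is necessary for every bandwidth between a fixed constant and a small multiple of $\sqrt d$ (Corollary 13).

These results follow from Theorem 11, which treats any number of spherical marginals with arbitrary means, provided the parameters keep a margin from the threshold. It identifies the marginals that own a tangle.

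The threshold has a simple explanation. Most of the edge weight within a marginal lies on points that are unusually close to its mean. A marginal owns a tangle when *these* points send most of their weight to their own marginal, and a narrower marginal can take over their degrees from far away.

**Outline.** Section 2 collects tools on tangles and Gaussian measures, and Section 3 describes the data model. Section 4 contains the results for the fully connected graph. Section 5 transfers the existence result for two marginals, though not the lower bound, to the $\delta$-neighborhood graph. Section 6 lists open questions.

## 2 Preliminaries

We write $S^{\mathsf c}$ for the complement of $S$ and $\triangle$ for symmetric difference. The closed ball of radius $h$ around the origin is $B_h$, and $\Phi$ is the standard normal distribution function. All subsets of Euclidean spaces are assumed to be Borel.

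### 2.1 Graphs and tangles

Let $G$ be a weighted graph on a finite set $V$. We put $w(u,v)=0$ if $u=v$ or if $u,v$ are not adjacent, and
$$w(S,S')=\sum_{u\in S,\,v\in S'}w(u,v),\qquad \kappa(S)=w(S,S^{\mathsf c}),\qquad \operatorname{vol}(S)=w(S,V).$$
The number $\kappa(S)$ is the *order* of $S$. We use the same notion of tangle as [7].

**Definition 1.** A *tangle of order $k$* is a family $\mathcal T\subseteq 2^V$ with the following properties.

- **T.0** Every member of $\mathcal T$ has order less than $k$.
- **T.1** If $\kappa(S)<k$, then $S\in\mathcal T$ or $S^{\mathsf c}\in\mathcal T$.
- **T.2** Any three members of $\mathcal T$, not necessarily distinct, have a common element.
- **T.3** No member of $\mathcal T$ is a singleton.

A set $S$ *distinguishes* $\mathcal T$ from $\mathcal T'$ if $S\in\mathcal T$ and $S^{\mathsf c}\in\mathcal T'$. The tangles are *incomparable* if such a set exists. A distinguishing set of minimum order is *efficient*.

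Call $S$ *cohesive* if $|S|\ge2$ and all but at most one $v\in S$ satisfy $w(v,S)\ge\frac12w(v,V)$. Our lower bound uses only the following properties of tangles.

**Lemma 2.**

1. *Every member of a tangle has a cohesive subset.*
2. *If $S$ efficiently distinguishes two tangles, then $S$ and $S^{\mathsf c}$ are cohesive.*
3. *For such an $S$, there is no $S'$ with $\kappa(S')<\kappa(S)$ and $\operatorname{vol}(S\triangle S')\le\kappa(S)$.*

*Proof.* Call $S\in\mathcal T$ *tight* if no subset of $S$ of smaller order lies in $\mathcal T$. A tight set is cohesive. Indeed, $|S|\ge2$ by T.2 and T.3. If $v\in S$ has $w(v,S)<\frac12w(v,V)$, then $\kappa(S\setminus\{v\})<\kappa(S)$, so $S^{\mathsf c}\cup\{v\}\in\mathcal T$. Two such vertices, together with $S$, would contradict T.2. Part 1 follows because every member of $\mathcal T$ contains a tight member.

Let $S$ efficiently distinguish $\mathcal T$ from $\mathcal T'$. A subset of $S$ of smaller order is disjoint from $S^{\mathsf c}$, so its complement lies in $\mathcal T'$. By efficiency, that subset does not lie in $\mathcal T$. Thus $S$ is tight, and Part 2 follows by symmetry.

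Suppose $S'$ is as in Part 3, and let $Z=S\triangle S'$. All subsets of $Z$ have order at most $\operatorname{vol}(Z)\le\kappa(S)$, so both tangles orient them. Both contain $V$, and both contain $\{v\}^{\mathsf c}$ for $v\in Z$. Adding the vertices of $Z$ one at a time and using T.2, we see that both contain $Z^{\mathsf c}$. The intersections $S\cap Z^{\mathsf c}\cap S'^{\mathsf c}$ and $S^{\mathsf c}\cap Z^{\mathsf c}\cap S'$ are empty. Hence $S'\in\mathcal T$ and $S'^{\mathsf c}\in\mathcal T'$, contradicting efficiency. ∎

### 2.2 Probability theory

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $0<\rho<1$. A *$\rho$-correlated pair* is $(X,Y)$ with $Y=\rho X+\sqrt{1-\rho^2}\,X'$, where $X,X'\sim\gamma$ are independent. This pair is exchangeable. Put
$$U_A(x)=\Pr(Y\in A\mid X=x),\qquad \Psi(A)=\Pr(X\in A,\ Y\notin A).$$
Since $\Psi(A)=\frac12\mathbb E|\mathbb 1_A(X)-\mathbb 1_A(Y)|$, we have $|\Psi(A)-\Psi(A')|\le\gamma(A\triangle A')$. We need four classical facts.

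**Theorem 3.** *Let $A,B\subseteq\mathbb R^d$.*

1. *(Hermite expansion [12, Chapter 11]) We have $\Pr(X,Y\in A)\ge\gamma(A)^2$ and $\Psi(A)\ge(1-\rho)\gamma(A)(1-\gamma(A))$.*
2. *(Nelson's hypercontractivity theorem; see [12, Chapter 11]) We have $\Pr(X\in A,Y\in B)\le(\gamma(A)\gamma(B))^{1/(1+\rho)}$.*
3. *(Gaussian isoperimetry [2, 15]) For $h\ge0$, we have $\gamma(A+B_h)\ge\Phi(\Phi^{-1}(\gamma(A))+h)$.*
4. *([1]) If $0<\gamma(A)<1$, then $\Phi^{-1}\circ U_A$ is Lipschitz with constant $L_\rho=\rho/\sqrt{1-\rho^2}$.*

The next lemma says that every balanced cut of a single Gaussian can be improved by a small change, uniformly in the dimension. We push the boundary outwards, as in the classical proof that positive Ricci curvature excludes closed stable two-sided minimal hypersurfaces [14].

**Lemma 4.** *For $\bar\rho\in(0,1)$, $\eta\in(0,\frac12)$ and $\varepsilon>0$, there is $\theta>0$ with the following property. For all $d$, all $0<\rho\le\bar\rho$ and all $A\subseteq\mathbb R^d$ with $\eta\le\gamma(A)\le1-\eta$, there is $A'$ with*
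$$\gamma(A\triangle A')\le\varepsilon\quad\text{and}\quad\Psi(A')\le\Psi(A)-\theta.$$

*Proof.* Choose $0<b\le\frac12\min\{\varepsilon,\eta\}$ such that
$$\Phi(\Phi^{-1}(p)+1/L_{\bar\rho})\ge p+b\quad\text{for all }p\in[\eta/2,1-\eta/2].$$
Put $a=1-\bar\rho$, $\zeta=ab^2/40$ and $\theta=\zeta^2/4$. Let $q=\Phi^{-1}\circ U_A$ and $A_0=\{q>0\}$. For disjoint sets $E$ and $B$, Theorem 3.1 gives
$$\Psi(E\cup B)-\Psi(E)=\int_B(1-2U_E)\,d\gamma-\Pr(X,Y\in B)\le\int_B(1-2U_E)\,d\gamma-\gamma(B)^2.\tag{1}$$

Suppose first that $\gamma(A\triangle A_0)>\zeta$. Choose $B$ of measure $\zeta/2$ inside $A_0\setminus A$ or inside $A\setminus A_0$, and apply (1) with $E=A$ or $E=A^{\mathsf c}$, respectively. The integrand is nonpositive, so $A'=A\triangle B$ works.

Now suppose $\gamma(A\triangle A_0)\le\zeta$. Then $e=|U_A-U_{A_0}|$ satisfies $\int e\,d\gamma\le\zeta$. By Theorem 3.4,
$$A_0+B_{h/L_\rho}\subseteq\{q>-h\}\qquad(h\ge0).\tag{2}$$
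Isoperimetry therefore gives $\gamma(\{-1<q\le0\})\ge b$. Choose $B\subseteq\{-1<q\le0\}$ of measure $b$ on which $q$ is as large as possible, so that $x\in B$ and $q(x)<q(y)\le0$ imply $y\in B$.

Set $A'=A_0\cup B$. Then $\gamma(A\triangle A')\le b+\zeta\le\varepsilon$. We bound $\Psi(A')-\Psi(A_0)$ in two ways, in terms of
$$J=\int_B(1-2U_A)\,d\gamma=\int_B(2\Phi(|q|)-1)\,d\gamma.$$
First, (1) gives
$$\Psi(A')-\Psi(A_0)\le J+2\zeta-b^2.\tag{3}$$

For the second bound, write
$$\Psi(A')-\Psi(A_0)=\Pr(X\in B,Y\notin A')-\Pr(X\in B,Y\in A_0).$$
Add $\Pr(X,Y\in B,\ q(Y)<q(X))$ to the first probability and the equal number $\Pr(X,Y\in B,\ q(Y)>q(X))$ to the second. The first becomes at most $\Pr(X\in B,\ q(Y)\le q(X))$, and the second becomes exactly $\Pr(X\in B,\ q(Y)>q(X))$. Thus
$$\Psi(A')-\Psi(A_0)\le\int_B(1-2F)\,d\gamma,\qquad\text{where }F(x)=\Pr(q(Y)>q(x)\mid X=x).$$

Fix $x\in B$ and let $h=-q(x)\in[0,1)$. Given $X=x$, the vector $Y$ is a spherical Gaussian with standard deviation $\sqrt{1-\rho^2}$. So (2) and isoperimetry yield $F(x)\ge N(U_{A_0}(x))$, where
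$$N(p)=\Phi(\Phi^{-1}(p)+h/\rho).$$
The function $N\colon[0,1]\to[0,1]$ is increasing and concave, with $N(0)=0$. Hence $N(p')\ge N(p)-|p-p'|/p$. Taking $p=U_A(x)=\Phi(-h)>1/7$, we obtain
$$F(x)\ge\Phi(h/\rho-h)-7e(x)\ge\Phi(ah)-7e(x).$$
By concavity, $2\Phi(ah)-1\ge a(2\Phi(h)-1)$. Therefore
$$\Psi(A')-\Psi(A_0)\le-aJ+14\zeta.\tag{4}$$

Adding $a$ times (3) to (4) gives $(1+a)(\Psi(A')-\Psi(A_0))\le16\zeta-ab^2=-24\zeta$. Hence $\Psi(A')\le\Psi(A_0)-12\zeta\le\Psi(A)-11\zeta\le\Psi(A)-\theta$. ∎

## 3 The data model

We use the model of [7]. A mixture consists of means $\mu_k\in\mathbb R^d$, standard deviations $\sigma_k>0$ and rational ratios $r_k>0$ with sum $1$, for $k\in[m]=\{1,\dots,m\}$. Let $f_k$ be the density of $\mathcal N(\mu_k,\sigma_k^2I)$. Hidden labels partition $V=[n]$ into classes $V_k$ of size $r_kn$, and every $v\in V_k$ independently receives a point $x_v$ with density $f_k$.

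Distinct vertices $u,v$ are joined with weight $w(x_u,x_v)$. The *fully connected graph* of bandwidth $c$ and the *$\delta$-neighborhood graph* use the weight functions
$$\hat w_c(x,y)=e^{-\|x-y\|^2/(2c^2)}\qquad\text{and}\qquad w_\delta(x,y)=\mathbb 1_{\|x-y\|\le\delta},$$
respectively. "Asymptotically almost surely" (a.a.s.) refers to $n\to\infty$ with all $r_kn$ integral and everything else fixed. The constants in $e^{-\Omega(n)}$ may depend on all fixed parameters.

**Notation 5.** Fix a weight function $w$. The *share* of marginal $i$ held by $S\subseteq V$ is
$$p_i(S)=\frac{w(S\cap V_i,V_i)}{w(V_i,V_i)}.$$
Further, put
$$g_k(x)=\int w(x,y)f_k(y)\,dy,\qquad \bar g=\sum_kr_kg_k,\qquad W_{ij}=r_ir_j\int f_ig_j=W_{ji}.$$
Let $P_{ij}$ be the probability measure with density proportional to $f_i(x)w(x,y)f_j(y)$. Under $P_{ij}$, the law $\pi_{ij}$ of the first point has density $r_ir_jf_ig_j/W_{ij}$, and the second point has law $\pi_{ji}$.

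Let $\mathcal X=[m]\times\mathbb R^d$, equipped with the probability measure $\nu$ of density $r_kf_k$ on the $k$-th copy of $\mathbb R^d$. For $A\subseteq\mathcal X$, write $A_k=\{x:(k,x)\in A\}$. Define
$$Q(A,B)=\int_A\int_Bw\,d\nu\,d\nu=\sum_{i,j}W_{ij}P_{ij}(A_i\times B_j),$$
$$\bar\kappa(A)=Q(A,A^{\mathsf c}),\qquad\overline{\operatorname{vol}}(A)=Q(A,\mathcal X)=\sum_i\int_{A_i}r_if_i\bar g.$$

A lower bound must control all vertex sets at once. We do so with a coupling of the kind used for graph limits [11] and for continuum limits of graph cuts [8].

**Lemma 6.** *Fix $\zeta>0$ and finitely many weight functions of the two types above. With probability $1-e^{-\Omega(n)}$, there is a partition of $\mathcal X$ into cells $Z_v$, $v\in V$, of measure $1/n$ with the following properties. Here $\hat S=\bigcup_{v\in S}Z_v$, and $\approx$ means equality up to $\zeta$ for all $i$ and all the fixed weight functions.*

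1. *For all $S,S'\subseteq V$, we have $w(S,S')/n^2\approx Q(\hat S,\hat S')$ and $p_i(S)\approx\pi_{ii}(\hat S_i)$.*
2. *For all $S\subseteq V$ and $A\subseteq\mathcal X$, there is $S'\subseteq V$ with*
$$\kappa(S')/n^2\approx\bar\kappa(A),\qquad\operatorname{vol}(S\triangle S')/n^2\approx\overline{\operatorname{vol}}(\hat S\triangle A),\qquad p_i(S')\approx\pi_{ii}(A_i).$$

*Proof.* For $h>0$, choose finitely many disjoint cubes of diameter at most $h$ in the copies of $\mathbb R^d$, of total $\nu$-measure at least $1-h$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ the fractions of labeled data points in these cubes differ from their measures by at most $h$ in total.

As $\nu$ has no atoms, for large $n$ we can give all but $3hn$ vertices disjoint cells inside their own cubes. We divide the rest of the $k$-th copy among the remaining vertices of $V_k$. Then
$$\sum_{u,v}\int_{Z_u}\int_{Z_v}|w(x,y)-w(u,v)|\,d\nu\,d\nu\le6h+\frac1n+\iint\operatorname{osc}_hw\,d\nu\,d\nu,\tag{5}$$
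where $\operatorname{osc}_hw$ is the supremum of the change of $w$ when both arguments move by at most $h$. Since $w$ is bounded and continuous almost everywhere, the right-hand side is arbitrarily small for small $h$ and large $n$. As $W_{ii}>0$, this proves Part 1.

For Part 2, choose independent points $z_v\in Z_v$ according to $n\nu$, and put $S_B=\{v:z_v\in B\}$ for $B\subseteq\mathcal X$. The expectation of $w(S_B,S_{B'})/n^2$ differs from $Q(B,B')$ by at most (5). Changing one $z_v$ changes this random variable by at most $2/n$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Take $S'=S_A$, and note that $S\triangle S'=S_{\hat S\triangle A}$. The claim involves only $m+2$ such variables for each weight function. By Chebyshev's inequality, it holds for some choice of the $z_v$. ∎

## 4 Results for the fully connected graph

### 4.1 Probability bounds

**Definition 7.** For a bandwidth $c$ and $i\ne k$, let $\lambda_{ik}=\|\mu_i-\mu_k\|$ and
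$$\tau_c(\sigma_i,\sigma_k)=(c^2+\sigma_k^2)\ln\frac{c^2+\sigma_i^2}{c^2+\sigma_k^2}-\frac{\sigma_i^2(\sigma_i^2-\sigma_k^2)}{c^2+2\sigma_i^2},$$
$$\Delta_{ik}=\frac{\lambda_{ik}^2-d\,\tau_c(\sigma_i,\sigma_k)}{c^2},\qquad H_{ik}=\left(\frac{\lambda_{ik}^2}{c^2}+\frac{d(\sigma_i^2-\sigma_k^2)^2}{c^4}\right)^{1/2}.$$
Marginal $i$ is *visible* if $\Delta_{ik}>0$ for all $k\ne i$, and *absorbed* otherwise. The mixture has *margin $K$* if $|\Delta_{ik}|\ge K(1+H_{ik})$ for all $i\ne k$.

In this subsection, we fix $r,\Gamma>0$ and assume that $r_k\ge r$ and $\sigma_k^2\le\Gamma c^2$ for all $k$. In particular, $m\le1/r$. We put
$$\bar\rho=\frac{\Gamma}{1+\Gamma},\qquad M=\frac3{r^2},\qquad\eta=\frac1{200}M^{-2/(1-\bar\rho)}.$$

In the proofs, we rescale so that $c=1$ and write $t_k=\sigma_k^2$. Completing squares gives
$$g_k(x)=(1+t_k)^{-d/2}\exp\left(-\frac{\|x-\mu_k\|^2}{2(1+t_k)}\right)$$
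and $\pi_{ij}=\mathcal N(z_{ij},s_{ij}I)$, where
$$z_{ij}=\mu_i+\frac{t_i(\mu_j-\mu_i)}{1+t_i+t_j},\qquad s_{ij}=\frac{t_i(1+t_j)}{1+t_i+t_j}\le\Gamma.\tag{6}$$
After both points are standardized, $P_{ij}$ is the law of a $\rho_{ij}$-correlated pair, with
$$\rho_{ij}=\sqrt{\frac{t_it_j}{(1+t_i)(1+t_j)}}\le\bar\rho.$$
So Section 2.2 applies to it.

We first determine where the endpoints of a typical edge send their weight.

**Lemma 8.** *For every $\xi\in(0,1)$, there is $K=K(\xi,r,\Gamma)$ such that mixtures with margin $K$ have the following properties.*

1. *If $i$ is visible, then $C_i=\{\sum_{k\ne i}r_kg_k\le\xi r_ig_i\}$ satisfies $\pi_{ii}(C_i)\ge1-\xi$.*
2. *Suppose that $i\ne j$, or that $i=j$ is absorbed. After exchanging $i$ and $j$ if necessary, there is $k$ with $\pi_{ij}(\{r_jg_j\le\xi r_kg_k\})\ge1-\xi$.*

*Proof.* Constants denoted by $C$ depend only on $\Gamma$. The function $\Lambda_{ik}=\ln(g_i/g_k)$ is a polynomial of degree at most two, with quadratic part $a_{ik}\|x\|^2$, where
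$$a_{ik}=\frac{t_i-t_k}{2(1+t_i)(1+t_k)}.$$
Under $\mathcal N(z,sI)$, we have
$$\mathbb E\Lambda_{ik}=\Lambda_{ik}(z)+a_{ik}ds,\qquad\operatorname{Var}\Lambda_{ik}=s\|\nabla\Lambda_{ik}(z)\|^2+2a_{ik}^2ds^2.\tag{7}$$

Suppose that $z$ lies on the segment from $\mu_i$ to $\mu_k$ and that $s\le\Gamma$. Then $\|\nabla\Lambda_{ik}(z)\|\le\lambda_{ik}$, so the variance is at most $CH_{ik}^2$. If also
$$|\mathbb E\Lambda_{ik}|\ge|\Delta_{ik}|/C,\tag{8}$$
then the margin and Chebyshev's inequality show that, except with probability $O(K^{-2})$, the variable $\Lambda_{ik}$ has the sign of its mean and absolute value at least $K/(2C)$. Since $r_k\ge r$ and $m\le1/r$, it suffices to establish (8) with the appropriate sign in each case.

By (6) and (7),
$$\mathbb E_{\pi_{ii}}\Lambda_{ik}=\frac{\Delta_{ik}}{2(1+t_k)}.\tag{9}$$
This proves Part 1, and Part 2 for $i=j$.

Now let $i\ne j$. Put $T=1+t_i+t_j$, $e_1=\mathbb E_{\pi_{ij}}\Lambda_{ij}$ and $e_2=\mathbb E_{\pi_{ji}}\Lambda_{ji}$. For $0\le y\le1$,
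$$\frac{d}{dy}\Lambda_{ij}(\mu_i+y(\mu_j-\mu_i))=-\lambda_{ij}^2\left(\frac y{1+t_i}+\frac{1-y}{1+t_j}\right).$$
The points $z_{ij}$ and $z_{ji}$ correspond to $y=t_i/T$ and $y=(1+t_i)/T$. Also $s_{ij}-s_{ji}=(t_i-t_j)/T$. Since $\Lambda_{ji}=-\Lambda_{ij}$, we obtain
$$e_1+e_2\ge\frac{\lambda_{ij}^2}{T(1+\Gamma)}+\frac{d(t_i-t_j)^2}{2T(1+\Gamma)^2}\ge\frac{H_{ij}^2}{C}.$$
Consequently $e=\max\{e_1,e_2\}$ is at least $|e_1|$ and at least $H_{ij}^2/(2C)$. Moreover,
$$|s_{ij}-s_{ii}|=\frac{t_i^2|t_i-t_j|}{T(1+2t_i)}\le|t_i-t_j|,$$
so (7) gives $|e_1-\mathbb E_{\pi_{ii}}\Lambda_{ij}|\le H_{ij}^2$. Together with (9), this yields
$$\frac{|\Delta_{ij}|}{2(1+\Gamma)}\le|e_1|+H_{ij}^2\le(1+2C)e.$$
By symmetry, the same bound holds for $|\Delta_{ji}|$. Exchange $i$ and $j$ if necessary so that $e=e_1$, and take $k=i$. ∎

Thus edges between different marginals, and edges within an absorbed marginal, typically have an endpoint to whose degree such edges contribute very little. The next lemma shows that they cannot hold a set together.

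**Lemma 9.** *Suppose the conclusions of Lemma 8 hold with $\xi\le\eta/(2M)$. If $A\subseteq\mathcal X$ satisfies $Q(A,A)\ge\frac13\overline{\operatorname{vol}}(A)>0$, then $\pi_{ii}(A_i)\ge2\eta$ for some visible $i$.*

*Proof.* Since $3m^2\le M$, there is a pair $(i,j)$ for which $P=P_{ij}(A_i\times A_j)$ satisfies
$$\overline{\operatorname{vol}}(A)\le MW_{ij}P.\tag{10}$$
Let $a=\max\{\pi_{ij}(A_i),\pi_{ji}(A_j)\}>0$. Then $\overline{\operatorname{vol}}(A)\ge W_{ij}a$. By (10) and hypercontractivity,
$$a/M\le P\le a^{2/(1+\bar\rho)}.$$
It follows that $a\ge M^{-(1+\bar\rho)/(1-\bar\rho)}$ and $P\ge M^{-2/(1-\bar\rho)}\ge2\eta$. So both $\pi_{ij}(A_i)$ and $\pi_{ji}(A_j)$ are at least $2\eta$.

If $i=j$ is visible, we are done. Otherwise, order $i,j$ and choose $k$ as in Lemma 8.2. The set $E=A_i\cap\{r_jg_j\le\xi r_kg_k\}$ has $\pi_{ij}(E)\ge\eta$. Hence
$$\overline{\operatorname{vol}}(A)\ge\int_Er_if_i\,r_kg_k\ge\frac\eta\xi W_{ij}\ge2MW_{ij},$$
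which contradicts (10). ∎

Lemma 6 gives no information about sets of $o(n)$ vertices. To cover tangles of all orders, we exclude small cohesive sets directly.

**Lemma 10.** *For every mixture and bandwidth, there is $b>0$ such that a.a.s. every cohesive set in the fully connected graph has at least $bn$ vertices.*

*Proof.* The probability density $w(x,\cdot)f_k/g_k(x)$ is Gaussian with mean $(t_kx+\mu_k)/(1+t_k)$ and covariance independent of $x$. Since $t_k/(1+t_k)<1$, there is $R$ such that
$$\sum_kr_k\int_{\|y\|\ge\|x\|}w(x,y)f_k(y)\,dy\le0.1\,\bar g(x)\qquad\text{whenever }\|x\|\ge R.$$

Let $t=\max_kt_k$. The Gaussian tail bound shows that a.a.s. $\|x_v\|^2\le(2t+1)\ln n$ for all $v$. In this range, $n\bar g(x_v)\ge n^{1/(2t+2)-o(1)}$. Given $x_v$, the weights at $v$ are independent and lie in $[0,1]$, and their sum has mean between $n\bar g(x_v)-1$ and $n\bar g(x_v)$. By Chernoff's inequality and the union bound, a.a.s. every vertex satisfies
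$$w(v,V)\ge0.9\,n\bar g(x_v),$$
and every vertex with $\|x_v\|\ge R$ satisfies
$$w(v,\{u:\|x_u\|\ge\|x_v\|\})\le0.2\,n\bar g(x_v).$$

Let $S$ be cohesive. Among its vertices with $w(v,S)\ge\frac12w(v,V)$, choose $v$ with $\|x_v\|$ minimal. At most one vertex of $S$ is closer to the origin. If $\|x_v\|\ge R$, then $w(v,S)\le0.2\,n\bar g(x_v)+1<\frac12w(v,V)$ for large $n$, a contradiction. Hence
$$|S|\ge w(v,S)\ge0.45\,n\min_{\|x\|\le R}\bar g(x).\qquad∎$$

We can now state and prove the main theorem.

**Theorem 11.** *For all $r,\Gamma>0$, there are $K,\eta>0$ with the following property. Consider, in any dimension, a mixture and a bandwidth $c$ with margin $K$ such that $r_k\ge r$ and $\sigma_k^2\le\Gamma c^2$ for all $k$. Then the fully connected graph satisfies the following.*

1. *With probability $1-e^{-\Omega(n)}$, the families*
$$\mathcal T_i=\left\{S\subseteq V:\ \kappa(S)<\frac{W_{ii}n^2}{5(1+\Gamma)},\ \ p_i(S)>\frac12\right\},\qquad i\text{ visible},$$
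*are pairwise incomparable tangles.*
2. *A.a.s., every member $S$ of every tangle has $p_i(S)\ge\eta$ for some visible $i$.*
3. *A.a.s., whenever $S$ efficiently distinguishes two tangles, there are visible $i\ne j$ with $p_i(S)>0.99$ and $p_j(S^{\mathsf c})>0.99$.*

*In particular, the probability that there are two incomparable tangles tends to $1$ if at least two marginals are visible, and to $0$ otherwise.*

*Proof.* Take $\bar\rho,M,\eta$ as above, put $\varepsilon=(1-\bar\rho)\eta/8$, and let $\theta$ be given by Lemma 4. Put
$$\xi=\min\left\{\frac{\eta}{2M},\ \frac\theta4,\ \frac{1-\bar\rho}{20}\right\},$$
and let $K$ be given by Lemma 8. These constants depend only on $r$ and $\Gamma$. We apply Lemma 6 with $\zeta$ sufficiently small in terms of the whole mixture. By Theorem 3.1, every $A\subseteq\mathcal X$ satisfies
$$\bar\kappa(A)\ge(1-\bar\rho)W_{ii}\,\pi_{ii}(A_i)(1-\pi_{ii}(A_i)).\tag{11}$$

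*Part 1.* We adapt the argument for cliques in [7]. Recall that $1-\bar\rho=1/(1+\Gamma)$. If $\kappa(S)<(1-\bar\rho)W_{ii}n^2/5$, then (11) gives $\pi_{ii}(\hat S_i)\notin[0.3,0.7]$. Hence $S$ or $S^{\mathsf c}$ has share greater than $2/3$. As $p_i$ is a probability measure on $V$, this proves T.1 and T.2. Axiom T.0 holds by definition, and T.3 holds because singletons have share $O(1/n)$.

Let $i\ne j$ be visible, with $W_{ii}\le W_{jj}$. The set $A=\{i\}\times C_i$ satisfies
$$\bar\kappa(A)\le W_{ii}\pi_{ii}(C_i^{\mathsf c})+\int_{C_i}r_if_i\sum_{k\ne i}r_kg_k.\tag{12}$$
This is at most $2\xi W_{ii}\le(1-\bar\rho)W_{ii}/10$. Moreover, $\pi_{ii}(A_i)\ge1-\xi$ and $A_j=\emptyset$. So Lemma 6.2 yields a set that distinguishes $\mathcal T_i$ from $\mathcal T_j$.

*Part 2.* Assume also the event of Lemma 10, and let $S$ be cohesive. Then $\nu(\hat S)\ge b$. Since $\bar g>0$ everywhere, $\overline{\operatorname{vol}}(\hat S)$ is bounded below by a positive constant independent of $S$, $n$ and $\zeta$. Cohesion gives $w(S,S)\ge\frac12(\operatorname{vol}(S)-n)$. Thus $Q(\hat S,\hat S)\ge\frac13\overline{\operatorname{vol}}(\hat S)$ for small $\zeta$ and large $n$. By Lemma 9,
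$$\pi_{ii}(\hat S_i)\ge2\eta\quad\text{for some visible }i.\tag{13}$$
Hence $p_i(S)\ge\eta$, and Part 2 follows from Lemma 2.1.

*Part 3.* Let $S$ be efficient and put $A=\hat S$. By Lemma 2.2, there is a visible $i$ satisfying (13). Suppose that $\pi_{ii}(A_i)\le1-\eta$. Then (11) gives
$$\bar\kappa(A)\ge4\varepsilon W_{ii}.$$
Apply Lemma 4 to $A_i$ and the pair law $P_{ii}$, and call the resulting set $A_i^*$. Put
$$B=(A_i\triangle A_i^*)\cap C_i,\qquad A'=A\triangle(\{i\}\times B).$$

The slice $A'_i$ differs from $A_i^*$ only outside $C_i$. So the term of $\bar\kappa$ belonging to the pair $(i,i)$ decreases by at least $(\theta-\xi)W_{ii}$. All other terms together change by at most
$$\int_Br_if_i\sum_{k\ne i}r_kg_k\le\xi W_{ii}.$$
Since $B\subseteq C_i$ and $\pi_{ii}(B)\le\varepsilon$, we conclude that
$$\bar\kappa(A')\le\bar\kappa(A)-\tfrac12\theta W_{ii},\qquad\overline{\operatorname{vol}}(A\triangle A')\le(1+\xi)\varepsilon W_{ii}\le2\varepsilon W_{ii}.$$

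Lemma 6.2 now gives $S'$ with $\kappa(S')<\kappa(S)$ and $\operatorname{vol}(S\triangle S')\le\kappa(S)$. This contradicts Lemma 2.3. Therefore $\pi_{ii}(A_i)>1-\eta\ge0.995$, and $p_i(S)>0.99$. The same argument for $S^{\mathsf c}$ gives a visible $j$, which is necessarily different from $i$. ∎

### 4.2 Explicit thresholds

We now evaluate the criterion for two marginals with $\sigma_1=1$, $\sigma_2=\alpha>1$ and $\lambda=\lambda_{12}$. The ratios $r_1,r_2$ are arbitrary but fixed. From $\ln y\le y-1$, we obtain
$$\tau_c(1,\alpha)\le-(\alpha^2-1)\left(1-\frac1{c^2+2}\right)\le-\frac{\alpha^2-1}2.\tag{14}$$
So the narrow marginal is always visible, and the outcome depends on the broad one.

**Corollary 12.** *Fix $\alpha>1$ and $c>0$, and let $\tau=\tau_c(\alpha,1)$. There is $K'=K'(\alpha,c,r_1)$ such that the following hold for the fully connected graph in every dimension $d$.*

1. *If $\tau>0$ and $\lambda\le\sqrt{\tau d}-K'$, then a.a.s. no two tangles are incomparable.*
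2. *If $\tau>0$ and $\lambda\ge\sqrt{\tau d}+K'$, then there are incomparable tangles with probability $1-e^{-\Omega(n)}$.*
3. *If $\tau<0$ and $d\ge K'$, then for every $\lambda\ge0$ there are incomparable tangles with probability $1-e^{-\Omega(n)}$.*

*Proof.* Let $y=\lambda+\sqrt d$, and let $C$ denote constants depending only on $\alpha$ and $c$. In all three cases, we can force $y$ to be arbitrarily large by increasing $K'$. We have $1+H_{12}\le Cy$, and $\Delta_{12}\ge y^2/C$ by (14). In the third case, also $\Delta_{21}\ge y^2/C$. In the first two cases,
$$|\Delta_{21}|=c^{-2}\,|\lambda-\sqrt{\tau d}|\,(\lambda+\sqrt{\tau d})\ge K'y/C.$$
For large $K'$, the mixture therefore has the margin required by Theorem 11. The broad marginal is absorbed in the first case and visible in the other two. ∎

Both summands of $\tau_c(\alpha,1)$ increase strictly with $c$. Its infimum is therefore
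$$\tau_0(\alpha)=\lim_{c\to0}\tau_c(\alpha,1)=2\ln\alpha-\frac{\alpha^2-1}2.$$
This is a strictly concave function of $\alpha^2$, with zeros at $\alpha=1$ and $\alpha=\alpha^*\approx1.874$. The table gives some rounded values.

| $\alpha^2$ | 1.21 | 2 | 3 | 4 | 9 |
|---|---|---|---|---|---|
| $\tau_1(\alpha,1)$ | 0.125 | 0.411 | 0.529 | 0.499 | −0.571 |
| $\tau_0(\alpha)$ | 0.086 | 0.193 | 0.099 | −0.114 | −1.803 |

**Corollary 13.** *Fix $\alpha>1$ and $\beta\ge0$.*

1. *Suppose $\beta<\tau_0(\alpha)$. For every $c_0>0$, there is $b>0$ such that whenever $c_0\le c\le b\sqrt d$ and $\lambda^2\le\beta d$, a.a.s. no two tangles of the fully connected graph are incomparable.*
2. *Suppose $\beta>\tau_0(\alpha)$. There is $c>0$ such that for all sufficiently large $d$ and all $\lambda$ with $\lambda^2\ge\beta d$, the fully connected graph has incomparable tangles with probability $1-e^{-\Omega(n)}$.*

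*Proof.* For Part 1, take $\Gamma=\alpha^2/c_0^2$ and $b\le1$. For a constant $C=C(\alpha,\beta,c_0)$, we have $1+H_{12}\le C\sqrt d/c$. By (14) and $\tau_c(\alpha,1)\ge\tau_0(\alpha)>\beta$, both $\Delta_{12}$ and $-\Delta_{21}$ are at least $d/(Cc^2)$. The mixture thus has margin $1/(C^2b)$, and only the narrow marginal is visible. For small $b$, Theorem 11 applies.

For Part 2, choose $c$ such that $\tau_c(\alpha,1)$ is nonzero and less than $\beta$, and apply Corollary 12. ∎

For equal standard deviations, $\Delta_{ik}=H_{ik}^2$. Theorem 11 then gives incomparable tangles for all marginals once their means are at distance at least $(K+1)c$, in every dimension.

This independence of the dimension is fragile. For $c=1$ and $\alpha^2=1+\varepsilon$, we have $\tau_1(\alpha,1)=\frac23\varepsilon+O(\varepsilon^2)$. If $\lambda$ is fixed, $\varepsilon\to0$ and $\varepsilon d\to\infty$, then the margin tends to infinity and the broad marginal is absorbed.

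## 5 Results for the neighborhood graph

The existence result for two marginals carries over to the $\delta$-neighborhood graph, by comparing its weights with Gaussian weights. We keep the setting of Section 4.2. For $\alpha>\alpha^*$, the theorem includes $\lambda=0$, where the balls around the two means used in [7] coincide.

**Theorem 14.** *Fix $\alpha>1$ and $\beta\ge0$ with $\beta>\tau_0(\alpha)$. For all sufficiently large $d$, there is $\delta=\Theta(\sqrt d)$ such that whenever $\lambda^2\ge\beta d$, the $\delta$-neighborhood graph has incomparable tangles with probability $1-e^{-\Omega(n)}$.*

*Proof.* For $0<a<2$, define bandwidths $c_1,c_2$ by
$$c_i^{-2}=a^{-1}-(2\sigma_i^2)^{-1}.$$
Fix $a$ so small that $\tau_{c_2}(\alpha,1)<\beta$. The objects $P_{ii},\pi_{ii},\rho_{ii},W_{ii}$ and $p_i$ will refer to $\hat w_{c_i}$, while $\kappa_\delta$ and $\bar\kappa_\delta$ refer to $w_\delta$. Constants in estimates involving $d$ depend only on $\alpha,\beta,a$ and $r_1$.

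Under $P_{ii}$, the difference $X-Y$ has law $\mathcal N(0,aI)$. With $y_i=a/(2\sigma_i^2)$, we have $W_{ii}=r_i^2y_i^{d/2}$ and
$$E_i:=e^{ad/(2c_i^2)}W_{ii}=r_i^2\,(y_ie^{1-y_i})^{d/2}.$$
Since $y_2<y_1<1$, it follows that $E_1\ge E_2$ for large $d$.

By Chebyshev's inequality, there is a constant $N$ such that the event
$$\big|\|X-Y\|^2-ad\big|\le N\sqrt d$$
fails with $P_{ii}$-probability at most $(1-\rho_{ii})/100$, for $i=1,2$. Set $\delta^2=ad+N\sqrt d$. On this event,
$$w_\delta=1\ge e^{(ad-N\sqrt d)/(2c_i^2)}\,\hat w_{c_i}.$$
If $A\subseteq\mathcal X$ has $\pi_{ii}(A_i)\in[0.3,0.7]$, then Theorem 3.1 gives
$$\bar\kappa_\delta(A)\ge\frac{1-\rho_{ii}}5\,e^{-N\sqrt d/(2c_i^2)}E_i.$$
Let $2k$ be the smaller of these two bounds, so that $k\ge e^{-O(\sqrt d)}E_2$. Apply Lemma 6 to the three weight functions. As in the proof of Theorem 11.1, with probability $1-e^{-\Omega(n)}$ both families
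$$\{S:\kappa_\delta(S)<kn^2,\ p_i(S)>\tfrac12\},\qquad i=1,2,$$
are tangles.

It remains to distinguish them. Consider $\Lambda_{21}$ for the bandwidth $c_2$. By (9) and the choice of $a$, its mean under $\pi_{22}$ is at least $2b(\lambda^2+d)$ for a constant $b>0$. Its deviation from the mean is the sum of a centered Gaussian of variance $O(\lambda^2)$ and a constant multiple of a centered $\chi^2_d$ variable. The usual tail bounds show that $C=\{\Lambda_{21}\ge bd\}$ has $\pi_{22}(C^{\mathsf c})\le e^{-\Omega(d)}$.

We have $w_\delta\le e^{\delta^2/(2c_2^2)}\hat w_{c_2}$ everywhere. Estimating as in (12), we obtain
$$\bar\kappa_\delta(\{2\}\times C)\le e^{\delta^2/(2c_2^2)}W_{22}\left(\pi_{22}(C^{\mathsf c})+\frac{r_1}{r_2}e^{-bd}\right)\le e^{-\Omega(d)}E_2<\frac k2$$
for large $d$. Lemma 6.2 turns $\{2\}\times C$ into a set that distinguishes the two tangles. ∎

## 6 Conclusion

We have characterized the spherical Gaussian mixtures whose fully connected graph has incomparable tangles for large samples, apart from a margin around the threshold. For two marginals with unequal variances and $\tau>0$, this locates the critical distance up to a constant independent of the dimension. The characterization also shows that separability by tangles differs from both statistical separability and bimodality.

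Three questions remain. We have no matching lower bound for the $\delta$-neighborhood graph. Our constant $K$ is large, so we do not improve the numerical one-dimensional bounds of [7]. Finally, we let $n$ tend to infinity for fixed $d$, and it would be useful to know from which sample size the threshold governs the graph.
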